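\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\toD}{\stackrel{D}{\rightarrow}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}
\newcommand{\sub}[1]{\bigskip\noindent{\it #1}\par\smallskip}

\title{Efficient Inference for the Impact of New Risk Factors\\ Under Arbitrary Covariate Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A new biomarker is often judged by how much it raises the concordance probability of a survival model. Heller and Devlin defined this impact by projection and gave a normal limit for a kernel estimate, assuming a continuous risk factor and a nonzero biomarker effect. We remove the kernel and both assumptions. For every bounded covariate distribution and almost every coefficient vector, a ratio of U-statistics is asymptotically normal, and it is efficient whenever the model fit is. No estimator can replace ``almost every'' by ``every'', even when the covariates have a joint density. When the biomarker has no effect, we find the exact rate of the estimate. It is $1/n$, with a weighted chi-square limit, if and only if the conventional risk index has a square integrable density. Finally, we construct a confidence interval that is asymptotically valid uniformly over coefficients and covariate distributions. It agrees with the Wald interval at almost every coefficient vector and has optimal order of length near the null.
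\end{abstract}

\section{Introduction}

A biomarker earns its place in a survival risk model by adding to what routine clinical factors already reveal. In metastatic prostate cancer, for example, one asks whether a costly count of circulating tumor cells orders patients better than prostate specific antigen, metastatic site and performance status do alone. Heller and Devlin (2024) noted that refitting the model without the biomarker is unsatisfactory, because the two models cannot in general both be correct. They proposed an impact parameter defined within the larger model.

Their main result, Theorem 2 of that paper, is the asymptotic normality of a kernel estimate of this parameter. It requires a nonzero effect of the new factors, a continuous conventional factor and an undersmoothed bandwidth. Its proof also works with a density for the conventional risk index. These requirements exclude common situations. Conventional factors are often categorical or tied at a detection limit, and many candidate biomarkers have little or no effect.

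This paper asks what can be inferred about the same parameter, in the same models, without these requirements. Theorem 1 gives the limit law and efficiency of an unsmoothed estimate for any bounded covariate distribution, outside a null set of coefficients. Theorem 2 shows that an exceptional set is unavoidable. Theorem 3 treats weak and absent effects. Theorem 4 gives a confidence interval whose validity has no exceptional set. The derivations are in the Supplementary Material.

\section{Concordance Probability and Its Projection}

Let $T$ be the survival time, $X\in\mathbb R^p$ the conventional factors and $Z\in\mathbb R^q$ the new factors. Up to a horizon $\tau$, the scale transformation model is
\[ \Pr(T>y\mid X,Z)=\bar F\{m(y)+\beta^TX+\gamma^TZ\}, \]
where $m$ is unknown and increasing, and $\bar F$ is a known survival function with density $f$. The extreme value, logistic and normal densities give the proportional hazards, proportional odds and probit models. Write
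\[ \mu=m(\tau),\quad \psi=(\beta,\gamma,\mu),\quad W=(X,Z,1),\quad R=\psi^TW,\quad U=\beta^TX, \]
and let $Q$ be the law of $W$. Subscripts 1 and 2 refer to independent subjects, and $X_{12}=X_1-X_2$, with the same convention for other variables.

The concordance probability $\kappa$ (Uno et al., 2011) is the probability that $R_1>R_2$ given $\{T_1<T_2,\,T_1<\tau\}$. Its projection $\kappa^{[P]}$ has $U$ in place of $R$, and the impact is $\xi=\kappa-\kappa^{[P]}$. Tied scores count one half. Without ties this is exactly the parameter of Heller and Devlin.

Given $R_1=r_1$ and $R_2=r_2$, the conditioning event has probability
\[ \theta(r_1,r_2)=\int_{-\infty}^0 f(s+r_1)\bar F(s+r_2)\,ds . \]
Put $\pi=E\theta(R_1,R_2)$ and
\[ \Delta(r_1,r_2)=\theta(r_1,r_2)-\theta(r_2,r_1),\qquad \lambda(r)=f(r)\bar F(r)+2\int_{-\infty}^r f(s)^2ds . \]
Under proportional hazards, $\Delta=\{1-\bar F(r_1)\bar F(r_2)\}\tanh\{(r_1-r_2)/2\}$ and $\lambda=(1-\bar F^2)/2$.

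Averaging fitted values of $\theta$ over pairs originates with G\"onen and Heller (2005) and was developed by van Klaveren et al. (2016). Model-free efficient estimates are also available. Breum and Martinussen (2025) treat the concordance of a linear score, assuming a continuous covariate with a nonzero coefficient. Wolock et al. (2025) treat differences of optimal concordances and handle the null by sample splitting, which gives intervals of length $n^{-1/2}$. For binary outcomes, Heller et al. (2017) showed that a difference of areas under the ROC curve has a weighted chi-square null limit. That is the closest precedent for Theorem 3(a). Bei and Navjeevan (2026) give uniformly valid intervals for a smooth function of a parameter near a zero of its gradient. In our problem the function depends on the unknown $Q$ and need not be continuous.

\section{Inference for the Impact of New Factors}

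\sub{3.1 Estimation Without Smoothing}

For a trial value $t=(b,g,t_0)$ of $\psi$, let $\Delta_t=\Delta(t^TW_1,t^TW_2)$. With $\sgn 0=0$, define the symmetric kernels
\[ h_t=|\Delta_t|-\Delta_t\sgn(b^TX_{12}),\qquad k_t=2\{1-\bar F(t^TW_1)\bar F(t^TW_2)\}. \]
Conditioning on the covariates and symmetrizing gives $\kappa^{[P]}=1/2+E(\Delta_\psi\sgn U_{12})/(4\pi)$. Since $\Delta_\psi$ has the sign of $R_{12}$, also $\kappa=1/2+E|\Delta_\psi|/(4\pi)$. Moreover $Ek_\psi=4\pi$. Hence $\xi=\xi(\psi)$, and we estimate it by $\hat\xi=\hat\xi(\hat\psi)$, where
\begin{equation} \xi(t)=\frac{Eh_t}{Ek_t},\qquad \hat\xi(t)=\frac{\Un h_t}{\Un k_t}. \end{equation}
Here $\Un$ is the average over pairs of distinct subjects. The estimate is nonnegative, has no bandwidth and takes $O(n^2)$ evaluations of $\Delta$.

Conditions (C1)--(C3) of the Supplement are assumed throughout. They require a correct model, bounded covariates, and an asymptotically linear fit with $n^{1/2}(\hat\psi-\psi)\toD G\sim N(0,\Sigma)$ and a consistent $\hat\Sigma$. A sequence of laws is called {\it admissible} if these conditions hold uniformly along it, in the sense stated there. Section S3 verifies admissibility for the proportional hazards model.

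\sub{3.2 Covariate Distribution Unrestricted}

The classical theory of U-statistics with estimated parameters (Randles, 1982) assumes that the limiting mean is differentiable. Here that is the main difficulty, because $h_t$ jumps as $b$ moves. For a continuous function $J$, put
\[ \zeta(b,\epsilon)=\Pr(X_{12}\ne0,\ |b^TX_{12}|\le\epsilon|X_{12}|),\qquad H_J(b)=E\{J(W_1,W_2)\sgn(b^TX_{12})\}. \]
Call $\beta$ {\it stable} for $Q$ if $\sup_{\epsilon>0}\zeta(\beta,\epsilon)/\epsilon<\infty$ and every $H_J$ is differentiable at $\beta$. For stable $\beta$, with a dot denoting the gradient in $t$, define
\begin{align*}
a&=(4\pi)^{-1}\big[E\{(\sgn R_{12}-\sgn U_{12})\dot\Delta_\psi\}-(\nabla H_{\Delta_\psi}(\beta),0,0)-\xi E\dot k_\psi\big],\\
\nu(v)&=(4\pi)^{-1}E\{\lambda(R_1)\,|v^TW_{12}|\,I(R_1=R_2)\}.
\end{align*}
For any $\beta$, let $\varphi(w)=(2\pi)^{-1}E(h_\psi-\xi k_\psi\mid W_1=w)$ and $\sigma^2=E\varphi(W)^2$.

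\head{Theorem 1:} Let $Q$ be any covariate distribution satisfying the standing conditions.
\begin{itemize}
\item[(a)] Lebesgue almost every $\beta\in\mathbb R^p$ is stable for $Q$. So is every $\beta$ for which $\beta^TX$ has a square integrable density.
\item[(b)] If $\beta$ is stable, then for every $\mu$ and every $\gamma$, including $\gamma=0$,
\[ n^{1/2}(\hat\xi-\xi)\toD a^TG+\nu(G)+\sigma G_0 , \]
where $G_0$ is standard normal and independent of $G$.
\item[(c)] For almost every $(\beta,\gamma)$, $\beta$ is stable and $\Pr(R_1=R_2,\,W_1\ne W_2)=0$. Whenever these two properties hold,
\[ n^{1/2}(\hat\xi-\xi)\toD N(0,V),\qquad V=a^T\Sigma a+\sigma^2\ge0 . \]
If in addition $\hat\psi$ is efficient, then $\hat\xi$ is regular and $V$ is the semiparametric efficiency bound in the model with $Q$ unknown.
\end{itemize}

The covariates may be discrete, mixed or singular. If one conventional factor has a nonzero coefficient and a bounded conditional density given all the other factors, both properties in (c) hold. There is then no exceptional set, and (c) adds that no regular estimate, smoothed or not, improves on $\hat\xi$ when $\hat\psi$ is efficient. Under proportional hazards, the partial likelihood and Breslow estimates are efficient (Begun et al., 1983).

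Part (a) follows from the differentiation theorems of Lebesgue and Stepanov. The principle that almost every projection of a measure is well behaved is familiar from geometric measure theory (Mattila, 1995). The next theorem shows that the exceptional set belongs to the problem and not to the estimate. Let $P_t$ be the law of one observation when $\psi$ is replaced by $t$, keeping $Q$, $m-m(\tau)$ and the conditional censoring law fixed.

\head{Theorem 2:} Let $0<r_n\to0$.
\begin{itemize}
\item[(a)] Let $p\ge2$, and fix $m$ and the conditional censoring law. There is a density for $(X,Z)$ on $[0,1]^{p+q}$ such that, for every sequence of estimators $\tilde\xi$, the set of $(\beta,\gamma)$ at which $\tilde\xi-\xi=O_p(r_n)$ is a countable union of nowhere dense sets.
\item[(b)] Fix any $Q$ and $\psi$. Suppose some estimator satisfies $\tilde\xi-\xi(t_n)=O_p(r_n)$ under $P_{t_n}$ for every sequence $t_n=\psi+O(n^{-1/2})$. Then $\hat\xi-\xi=O_p(r_n+|\gamma|n^{-1/2}+n^{-1})$ under $P_\psi$.
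\end{itemize}

Take $r_n=n^{-1/2}$ in (a). Every estimator then fails to be root-$n$ consistent on a dense set of coefficient vectors with no zero entries, although all the covariates are continuous. Continuity and $\gamma\ne0$ therefore do not suffice for the conclusion of Heller and Devlin's Theorem 2. The regularity of the index density used in their proof must be read as a further assumption. Part (b) says that $\hat\xi$ is root-$n$ consistent wherever any estimator is so locally uniformly. Category arguments of the kind used for (a) appear in Le Cam and Schwartz (1960) and Putter and van Zwet (1996).

\sub{3.3 New Factors With Weak or No Effect}

At $\gamma=0$ both $a$ and $\sigma$ vanish, so a finer approximation is needed. Let $\Gamma(\epsilon)=\Pr(|U_{12}|\le\epsilon)$. When $U$ has a square integrable density $\rho$, put
\[ A=\frac1{2\pi_0}\int\lambda(\mu+u)\var(Z\mid U=u)\,\rho(u)^2du , \]
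where $\pi_0$ is the value of $\pi$ at $\gamma=0$. For a sequence $\gamma_n$, write $d_n=|\gamma_n|n^{-1/2}+n^{-1}$.

\head{Theorem 3:}
\begin{itemize}
\item[(a)] Fix $Q$, $\beta$ and $\mu$, and suppose $U$ has a square integrable density. Along every admissible sequence with $\psi_n=(\beta,\gamma_n,\mu)$ and $\gamma_n\to0$,
\[ \xi(\psi_n)=\gamma_n^TA\gamma_n+o(|\gamma_n|^2),\qquad \hat\xi-\xi(\psi_n)=\hat\gamma^TA\hat\gamma-\gamma_n^TA\gamma_n+o_p(d_n). \]
\item[(b)] Let $\gamma=0$, and let the eigenvalues of $\var(Z\mid X)$ be bounded away from zero. For every such $Q$ and every $\beta$, the ratio
\[ \hat\xi\big/\{n^{-1/2}\Gamma(n^{-1/2})\} \]
and its reciprocal are $O_p(1)$. If $U$ has no square integrable density, then $n\hat\xi\to\infty$ in probability.
\end{itemize}

Part (a) needs no continuity of $\rho$ or of the law of $Z$ given $U$. Suppose the covariance matrices converge to $\Sigma$, and let $G_\gamma\sim N(0,\Sigma_\gamma)$ be the $\gamma$ block of $G$. If $n^{1/2}\gamma_n\to\bar\gamma$, then
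\[ n\hat\xi\toD(\bar\gamma+G_\gamma)^TA(\bar\gamma+G_\gamma). \]
If $n^{1/2}|\gamma_n|\to\infty$ and $A$ is positive definite, $\hat\xi-\xi(\psi_n)$ is asymptotically normal with variance $4\gamma_n^TA\Sigma_\gamma A\gamma_n/n$. Under the variance condition in (b), square integrability is thus necessary and sufficient for a weighted chi-square null limit of $n\hat\xi$.

\sub{3.4 A Uniformly Valid Confidence Interval}

The analyst does not know which of these limits applies. We therefore take a union of intervals over a confidence set for $\psi$, as in Berger and Boos (1994), with a linear correction in the spirit of Chaudhuri and Zivot (2011). The error probability spent on that set is chosen from the data, according to how nearly linear $\hat\xi(\cdot)$ is.

Fix $0<\alpha<1/2$. For a trial value $t$ and the coordinate vectors $e_l$, define
\begin{align*}
\hat a_l(t)&=n^{1/4}\{\hat\xi(t+n^{-1/4}e_l)-\hat\xi(t)\}\,I(|g|>n^{-1/4}),\\
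\hat L(t)&=\hat\xi(t)+\hat a(t)^T(\hat\psi-t),\\
\hat\sigma^2(t)&=\frac1n\sum_i\Big[\frac{2}{(n-1)\Un k_t}\sum_{j\ne i}\{h_t-\hat\xi(t)k_t\}(W_i,W_j)\Big]^2,\\
\hat s^2(t)&=\hat a(t)^T\hat\Sigma\hat a(t)+\hat\sigma^2(t)+|g|^2n^{-1/2}\log n .
\end{align*}
Let $\hat\zeta$ be the proportion of pairs corresponding to $\zeta$. If $|g|\le n^{-1/4}$, set $\hat\eta(t)=\alpha/2$. Otherwise set
\begin{align*}
\hat\omega_j(t)&=n^{1/2}|g|^{-1}\sup_{|u|\le jn^{-1/2}}|\hat\xi(t+u)-\hat\xi(t)-\hat a(t)^Tu|,\\
\hat\eta(t)&=\min\Big[\alpha/2,\ \hat\zeta(b,n^{-1/4})\log n+\min_{1\le j\le\log n}\{j^{-1}+\hat\omega_j(t)\}\Big],
\end{align*}
where $j$ is an integer. Let $\mathcal E$ be the set of $t$ for which $n(\hat\psi-t)^T\hat\Sigma^{-1}(\hat\psi-t)$ is at most the upper $\hat\eta(t)$ quantile of $\chi^2_{p+q+1}$. With $z_x$ the upper $x$ quantile of the standard normal, let $\mathcal I_n$ be the smallest closed interval containing
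\begin{equation} \hat L(t)\pm z_{\{\alpha-\hat\eta(t)\}/2}\,n^{-1/2}\hat s(t)\qquad\mbox{for all }t\in\mathcal E . \end{equation}

\head{Theorem 4:}
\begin{itemize}
\item[(a)] Along every admissible sequence, in which both $Q$ and $\psi$ may vary with $n$,
\[ \liminf_n\Pr(\xi\in\mathcal I_n)\ge1-\alpha . \]
In particular, consider the proportional hazards model fitted as in Section S3. For any $M$, asymptotic coverage is uniform over all laws with $|W|\le M$, $|\psi|\le M$, covariance matrix of $(X,Z)$ at least $M^{-1}I$, and censoring time satisfying $\Pr(C\ge\tau\mid W)\ge M^{-1}$.
\item[(b)] At a fixed law with $\gamma\ne0$ and the two properties in Theorem 1(c), the endpoints of $\mathcal I_n$ are $\hat\xi\pm z_{\alpha/2}(V/n)^{1/2}+o_p(n^{-1/2})$, and $\hat s^2(\hat\psi)$ is consistent for $V$.
\item[(c)] In the setting of Theorem 3(a), $\mathcal I_n$ has length $O_p(d_n)$. If $A$ is positive definite, this order is optimal. There is $c>0$ such that any interval with asymptotic coverage at least $1-\alpha$ under $P_{t_n}$, for all $t_n=\psi_n+O(n^{-1/2})$, has length at least $cd_n$ with probability at least $1/2-\alpha+o(1)$ under $P_{\psi_n}$.
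\end{itemize}

For positive definite $A$, $d_n$ has the order $(\xi/n)^{1/2}+1/n$. By (b), uniform validity has no first order cost at almost every coefficient vector.

\section{Analytic Examples}

Suppose first that all the conventional factors are categorical. Then $\beta$ is stable exactly when different covariate patterns have different scores. At such a $\beta$ with $\gamma=0$, Theorem 1(b) gives
\[ n^{1/2}\hat\xi\toD(4\pi)^{-1}E\{\lambda(R_1)\,|G_\gamma^TZ_{12}|\,I(X_1=X_2)\mid G\}. \]
For a single biomarker this limit is half-normal. A useless marker shows an apparent impact of order $n^{-1/2}$, because the fitted model credits it with breaking ties.

Next take $p=1$ and $\beta\ne0$, with $\gamma=0$ and the variance condition of Theorem 3(b).
\begin{enumerate}
\item If $X$ is uniform, $\Gamma(\epsilon)\asymp\epsilon$ and $\hat\xi$ has order $1/n$.
\item If $X$ is the square of a uniform variable on $[0,1]$, $\Gamma(\epsilon)\asymp\epsilon\log(1/\epsilon)$ and $\hat\xi$ has order $(\log n)/n$.
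\item If $X$ has an atom, as does an assay recorded at its detection limit, $\Gamma(\epsilon)\asymp1$ and $\hat\xi$ has order $n^{-1/2}$.
\end{enumerate}
The interval (2) is valid in each case.

\section{Discussion}

The projection impact can be estimated efficiently without smoothing. What governs inference is the frequency of near ties in the conventional index. Continuity of the covariates does not control that frequency, and discreteness does not prevent a normal limit.

The results concern the unsmoothed estimate (1). They retain a correct model with known error distribution, bounded covariates and fixed dimension. Admissibility is verified here only for proportional hazards, and is a condition on the fitting method in other models. All statements are asymptotic, and no simulation or data analysis is reported. The interval can be conservative near the null and requires numerical optimization, so its finite sample behavior remains to be studied.

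\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. {\it Ann. Statist.} 10, 1100--1120.

Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric-nonparametric models. {\it Ann. Statist.} 11, 432--452.

Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. {\it J. Amer. Statist. Assoc.} 89, 1012--1016.

Breum, M. S. and Martinussen, T. (2025). Efficient nonparametric estimators of discrimination measures with censored survival data. arXiv:2409.05632.

Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. {\it J. Econometrics} 164, 239--251.

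Federer, H. (1969). {\it Geometric Measure Theory}. Springer.

G\"onen, M. and Heller, G. (2005). Concordance probability and discriminatory power in proportional hazards regression. {\it Biometrika} 92, 965--970.

Heller, G. and Devlin, S. M. (2024). Measuring the impact of new risk factors within survival models. arXiv:2408.02770.

Heller, G., Seshan, V. E., Moskowitz, C. S. and G\"onen, M. (2017). Inference for the difference in the area under the ROC curve derived from nested binary regression models. {\it Biostatistics} 18, 260--274.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 13--30.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. {\it Ann. Math. Statist.} 31, 140--150.

Low, M. G. (1997). On nonparametric confidence intervals. {\it Ann. Statist.} 25, 2547--2554.

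Mattila, P. (1995). {\it Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

Putter, H. and van Zwet, W. R. (1996). Resampling: consistency of substitution estimators. {\it Ann. Statist.} 24, 2297--2318.

Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. {\it Ann. Statist.} 10, 462--474.

Uno, H., Cai, T., Pencina, M. J., D'Agostino, R. B. and Wei, L. J. (2011). On the C-statistics for evaluating overall adequacy of risk prediction procedures with censored survival data. {\it Statist. Med.} 30, 1105--1117.

van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. {\it Electron. J. Statist.} 5, 192--203.

van Klaveren, D., G\"onen, M., Steyerberg, E. W. and Vergouwe, Y. (2016). A new concordance measure for risk prediction models in external validation settings. {\it Statist. Med.} 35, 4136--4152.

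Wolock, C. J., Gilbert, P. B., Simon, N. and Carone, M. (2025). Assessing variable importance in survival analysis using machine learning. {\it Biometrika} 112; arXiv:2311.12726.
\par}

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Conditions and Preliminary Results}

\begin{itemize}
\item[(C1)] The density $f$ is positive, bounded and absolutely continuous, with $\int(f')^2/f<\infty$. The function $m$ is continuous and strictly increasing on $(0,\tau]$, with $m(0+)=-\infty$. The censoring time $C$ is independent of $T$ given $W$.
\item[(C2)] The data are independent copies of $O=(W,\,T\wedge C\wedge\tau,\,I(T\le C\wedge\tau))$, and $W$ lies in a fixed compact set $\mathcal W$.
\item[(C3)] $n^{1/2}(\hat\psi-\psi)=n^{-1/2}\sum_i\ell(O_i)+o_p(1)$, where $E(\ell\mid W)=0$ and $\Sigma=E\ell\ell^T$ is finite and positive definite. Also $\hat\Sigma-\Sigma=o_p(1)$.
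\end{itemize}
A sequence of laws with common $f$ and $\mathcal W$ is admissible if (C1)--(C3) hold along it with $\psi_n,\ell_n,\Sigma_n$, the $\psi_n$ are bounded, the $|\ell_n|^2$ are uniformly integrable, and the eigenvalues of $\Sigma_n$ are bounded away from zero. Below, $K$ and $c$ are finite positive constants that may change from line to line, and bounds involving $t$ are uniform over bounded sets.

\sub{Bounds on the kernel}

Differentiating $\theta(r_1,r_2)=\int_{-\infty}^{r_1}f(s)\bar F(s-r_1+r_2)ds$ shows that $\Delta$ is continuously differentiable, with
\[ \partial_1\Delta(r_1,r_2)=f(r_1)\bar F(r_2)+2\int_{-\infty}^0f(s+r_1)f(s+r_2)\,ds>0 . \]
Hence $\Delta(r_1,r_2)=(r_1-r_2)\lambda(r_1,r_2)$ for a continuous positive function with $\lambda(r,r)=\lambda(r)$. On $\{t^TW_{12}=0\}$ we have $\dot\Delta_t=\lambda(t^TW_1)W_{12}$. The kernel $k_t$ is continuously differentiable and at least $c$.

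If $h_t\ne0$, the product of $b^TX_{12}$ and $t^TW_{12}$ is nonpositive, so $|b^TX_{12}|+|t^TW_{12}|=|g^TZ_{12}|$. Therefore
\begin{equation}\label{env} 0\le h_t\le K|g|\,I(|b^TX_{12}|\le|g^TZ_{12}|). \end{equation}
The signs of $b^TX_{12}$ and $U_{12}$ can differ only when $X_{12}\ne0$ and $|U_{12}|\le|b-\beta||X_{12}|$. In that case $|\Delta_\psi|\le K(|\gamma|+|b-\beta|)$. So for $|t-\psi|\le\delta$,
\begin{equation}\label{inc} |h_t-h_\psi|\le K\delta+K|\gamma|\,I(X_{12}\ne0,\ |U_{12}|\le\delta|X_{12}|). \end{equation}

\sub{Nearby laws}

Under $P_t$, the observation is a fixed function of $(W,C,S)$, where $S$ has conditional density $f(\cdot+t^TW)$. By (C1), the squared Hellinger distance between two shifts of $f$ is at most a constant times the squared shift. Squared Hellinger distance is subadditive over products, so
\begin{equation}\label{tv} \|P_t^n-P_{t'}^n\|_{TV}\le K_0n^{1/2}|t-t'|, \end{equation}
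where $K_0\ge1$ depends only on $f$ and $\mathcal W$. The shift family is differentiable in quadratic mean. Thus $P_\psi^n$ and $P_{t_n}^n$ are mutually contiguous when $t_n=\psi+O(n^{-1/2})$ (van der Vaart, 1998, Theorem 7.2 and Example 6.5).

\head{Lemma 1:} Let $Q_n$ be arbitrary, $\psi_n$ bounded and $0<\delta_n\to0$. Put
\[ \epsilon_n=|\gamma_n|+\delta_n,\qquad B_n=\{t:|t-\psi_n|\le\delta_n\},\qquad D_n(t)=\hat\xi(t)-\xi(t), \]
with population quantities computed under $Q_n$.
\begin{itemize}
\item[(i)] $\sup_{B_n}|D_n(t)|=O_p(\epsilon_nn^{-1/2})$.
\item[(ii)] If $\sup_{B_n}E(h_t-h_{\psi_n})^2=o(\epsilon_n^2)$, then $\sup_{B_n}|D_n(t)-D_n(\psi_n)|=o_p(\epsilon_nn^{-1/2})$. The hypothesis holds if $\delta_n=o(|\gamma_n|)$ and $\zeta(\beta_n,\delta_n)\to0$.
\item[(iii)] $D_n(\psi_n)=n^{-1}\sum_i\varphi_n(W_i)+O_p(|\gamma_n|/n)$, where $|\varphi_n|\le K|\gamma_n|$. Also $\hat\sigma^2(\psi_n)-\sigma_n^2=O_p(|\gamma_n|^2n^{-1/2})$.
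\end{itemize}

\noindent{\it Proof:} Consider a class of uniformly bounded symmetric kernels $J$, measurably indexed by a Euclidean parameter. Suppose its $L_2(P)$ covering numbers at radius $x\le1$ are at most $(K/x)^K$ for all $P$, and $EJ^2\le s^2\le1$. Then
\begin{equation}\label{max} n^{1/2}E\sup_J|\Un J-EJ|\le K\big\{s\sqrt{\log(e/s)}+n^{-1/2}\log(e/s)\big\}. \end{equation}
For averages of independent terms this is Theorem 2.1 of van der Vaart and Wellner (2011). It extends to $\Un$ by convexity, because $\Un$ is an average over permutations of means of $\lfloor n/2\rfloor$ independent pairs (Hoeffding, 1963).

For $t\in B_n$, the argument for (\ref{env}) gives
\[ h_t/\epsilon_n=\min(|\Delta_t|/\epsilon_n,K)\,\{1-\sgn(t^TW_{12})\sgn(b^TX_{12})\}. \]
The first factor is bounded and uniformly Lipschitz in $(t-\psi_n)/\epsilon_n$, which lies in the unit ball. The second is built from indicators of half-spaces. The covering bound therefore holds, with constants free of $n$, for $h_t/\epsilon_n$ and for $(h_t-h_{\psi_n})/\epsilon_n$. It also holds for $k_t$ and $(k_t-k_{\psi_n})/\delta_n$. Now
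\[ D_n(t)=\{(\Un-E)h_t-\xi(t)(\Un-E)k_t\}/\Un k_t ,\qquad 0\le\xi(t)\le K\epsilon_n, \]
so (\ref{max}), after rescaling by a constant, gives (i).

Under the hypothesis of (ii), apply (\ref{max}) with $s$ fixed and then let $s\to0$. This gives $\sup_{B_n}|(\Un-E)(h_t-h_{\psi_n})|=o_p(\epsilon_nn^{-1/2})$. Uniformly on $B_n$, the increments of $\xi(t)$, $(\Un-E)k_t$ and $\Un k_t$ are $o(\epsilon_n)$, $O_p(\delta_nn^{-1/2})$ and $O(\delta_n)$. This proves (ii). The sufficient condition follows from (\ref{inc}).

For (iii), $h_{\psi_n}-\xi(\psi_n)k_{\psi_n}$ has mean zero and is bounded by $K|\gamma_n|$. The degenerate part of its Hoeffding decomposition is $O_p(|\gamma_n|/n)$, and $\Un k_{\psi_n}=4\pi+O_p(n^{-1/2})$. This gives the expansion. Each bracket in $\hat\sigma^2(\psi_n)$ is bounded by $K|\gamma_n|$ and is within $K|\gamma_n|n^{-1/2}$ of $\varphi_n(W_i)$ in mean. Chebyshev's inequality for $n^{-1}\sum_i\varphi_n(W_i)^2$ completes the proof. \hfill$\Box$

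\head{Lemma 2:} Let $U$ have density $\rho\in L_2$. Let $Q_u$ be the law of $W$ given $U=u$, and $\Lambda=\int\rho(u)^2\,Q_u\otimes Q_u\,du$. Then $\Gamma(\epsilon)\le2\epsilon\|\rho\|_2^2$.

Suppose also that $J_n(s,w_1,w_2)$ are uniformly bounded and vanish for $|s|\ge K$, and that $J_n(y_n)\to J(y)$ whenever $y_n\to y$, for $ds\,d\Lambda$ almost every $y=(s,w_1,w_2)$. Then, for $0<\epsilon_n\to0$,
\[ \epsilon_n^{-1}EJ_n(U_{12}/\epsilon_n,W_1,W_2)\to\iint J\,ds\,d\Lambda . \]

\noindent{\it Proof:} By the Cauchy--Schwarz inequality, the density of $U_{12}$ is at most $\|\rho\|_2^2$. Take a continuous product $J_0(s)J_1(w_1)J_2(w_2)$ on $[-K,K]\times\mathcal W^2$, and put $\rho_i(u)=\rho(u)\int J_i\,dQ_u$, which is in $L_2$. The scaled expectation of the product is
\[ \int_{-K}^KJ_0(s)\int\rho_1(u+\epsilon_ns)\rho_2(u)\,du\,ds\ \to\ \int_{-K}^KJ_0(s)ds\int\rho_1\rho_2\,du , \]
since translation is continuous in $L_2$. By the Stone--Weierstrass theorem, the scaled laws restricted to $[-K,K]\times\mathcal W^2$ converge weakly to $ds\,d\Lambda$. Normalize them and apply the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11). \hfill$\Box$

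\medskip
Lemma 2 will be used with the identities
\begin{equation}\label{sg} \int\{\sgn(s+x)-\sgn s\}ds=2x,\qquad \int s\{\sgn(s+x)-\sgn s\}ds=-x^2 . \end{equation}

\head{Lemma 3:} In the setting of Theorem 3(a) and the notation of Lemma 1, $\xi(\psi_n)=\gamma_n^TA\gamma_n+o(|\gamma_n|^2)$ and
\[ \sup_{B_n}|\xi(t)-\xi(\psi_n)-g^TAg+\gamma_n^TA\gamma_n|=o(\epsilon_n\delta_n). \]

\noindent{\it Proof:} Take any $t_n=\psi_n+\delta_nv_n$ with $|v_n|\le1$. Passing to a subsequence, assume $v_n\to v$, $\gamma_n/\epsilon_n\to\gamma^*$ and $\delta_n/\epsilon_n\to r$. Put $t_{n,l}=\psi_n+l\delta_nv_n$. The chain rule for $|\Delta_t|$ gives $h_{t_n}-h_{\psi_n}=I_1-I_2$, where
\begin{align*}
I_1&=\delta_n\int_0^1\{\sgn(t_{n,l}^TW_{12})-\sgn U_{12}\}\,\dot\Delta_{t_{n,l}}^Tv_n\,dl,\\
I_2&=\Delta_{t_n}\{\sgn(b_n^TX_{12})-\sgn U_{12}\}.
\end{align*}
As functions of $(w_1,w_2)$, write $x=v_\beta^Tx_{12}$, $y=v_\gamma^Tz_{12}$, $y^*=\gamma^{*T}z_{12}$ and $\lambda=\lambda(\mu+\beta^Tx_1)$. The measure $\Lambda$ is concentrated on $\{\beta^Tx_{12}=0\}$.

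In $I_1$ put $s=U_{12}/\epsilon_n$. For each $l$ the integrand converges, in the sense of Lemma 2, to
\[ [\sgn\{s+y^*+lr(x+y)\}-\sgn s]\,\lambda\cdot(x+y). \]
By (\ref{sg}) and dominated convergence in $l$,
\[ \frac{EI_1}{\epsilon_n\delta_n}\to\int\lambda\cdot\{2y^*(x+y)+r(x+y)^2\}\,d\Lambda . \]
In $I_2$ put $s=U_{12}/\delta_n$. Then $I_2/\epsilon_n$ converges in the same sense to
\[ \lambda\cdot\{rs+y^*+r(x+y)\}\{\sgn(s+x)-\sgn s\}, \]
so that
\[ \frac{EI_2}{\epsilon_n\delta_n}\to\int\lambda\cdot\{-rx^2+2xy^*+2rx(x+y)\}\,d\Lambda . \]
In the difference all terms involving $x$ cancel, leaving $\int\lambda\cdot(2y^*y+ry^2)\,d\Lambda$. Since $\int\lambda\,z_{12}z_{12}^T\,d\Lambda=4\pi_0A$,
\[ Eh_{t_n}-Eh_{\psi_n}=4\pi_0(g_n^TAg_n-\gamma_n^TA\gamma_n)+o(\epsilon_n\delta_n). \]
Using this with center $(\beta,0,\mu)$ and radius $|\gamma_n|$ proves the first claim. For the second,
\[ \xi(t_n)-\xi(\psi_n)=(Eh_{t_n}-Eh_{\psi_n})/Ek_{t_n}+O(|\gamma_n|^2\delta_n), \]
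and $Ek_{t_n}\to4\pi_0$. \hfill$\Box$

\section{Derivation of Theorems 1--4}

\sub{Proof of Theorem 1}

\noindent(a) Let $\mathcal A_j$ be the event that $X_{12}\ne0$ and its $j$th coordinate has the largest modulus. On $\mathcal A_j$ put $Y_j=-\sum_{l\ne j}\beta_lX_{12,l}/X_{12,j}$, which does not involve $\beta_j$. Then
\[ \zeta(\beta,\epsilon)\le\sum_j\Pr(\mathcal A_j,\ |\beta_j-Y_j|\le p^{1/2}\epsilon). \]
Fix the coordinates of $\beta$ other than $\beta_j$. By Lebesgue's theorem, the monotone function $y\mapsto\Pr(\mathcal A_j,Y_j\le y)$ has a finite derivative almost everywhere. So the $j$th term is $O(\epsilon)$ for almost every $\beta_j$. The set of $\beta$ where this holds is Borel, as rational $\epsilon$ suffice. Fubini's theorem then gives $M_\beta=\sup_\epsilon\zeta(\beta,\epsilon)/\epsilon<\infty$ for almost every $\beta$. At such a point,
\begin{equation}\label{lip} |H_J(b)-H_J(\beta)|\le2M_\beta\|J\|_\infty|b-\beta|\qquad\mbox{for all $b$ and $J$.} \end{equation}

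Stepanov's theorem states that a function on $\mathbb R^p$ is differentiable at almost every point where its difference quotients are locally bounded (Federer, 1969, Theorem 3.1.9). Apply it to $H_{J_i}$ for a countable dense set of $J_i\in C(\mathcal W^2)$. Outside one null set, $M_\beta<\infty$ and all the $H_{J_i}$ are differentiable at $\beta$. Given a continuous $J$, choose $J_i\to J$ uniformly from this set. By (\ref{lip}) and linearity in $J$, the gradients $\nabla H_{J_i}(\beta)$ form a Cauchy sequence. Call the limit $v$. Then
\[ \limsup_{b\to\beta}\frac{|H_J(b)-H_J(\beta)-v^T(b-\beta)|}{|b-\beta|}\le2M_\beta\|J-J_i\|_\infty+|v-\nabla H_{J_i}(\beta)|\to0 . \]
Thus $\beta$ is stable.

If $U$ has a square integrable density, then $\zeta(\beta,\epsilon)\le\Gamma(K\epsilon)=O(\epsilon)$. For $v_n\to v$ and $0<\epsilon_n\to0$, Lemma 2 and (\ref{sg}) give
\[ \epsilon_n^{-1}\{H_J(\beta+\epsilon_nv_n)-H_J(\beta)\}\to2\int J\,v^Tx_{12}\,d\Lambda . \]
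The limit is linear in $v$, so $H_J$ is differentiable at $\beta$.

\medskip\noindent(b) Write
\[ Eh_t-Eh_\psi=E(|\Delta_t|-|\Delta_\psi|)-E\{(\Delta_t-\Delta_\psi)\sgn(b^TX_{12})\}-\{H_{\Delta_\psi}(b)-H_{\Delta_\psi}(\beta)\}. \]
Take $t=\psi+\epsilon_nv_n$ with $v_n\to v$ and $0<\epsilon_n\to0$, and divide by $\epsilon_n$. By dominated convergence, the first term tends to $E(\dot\Delta_\psi^Tv\sgn R_{12})+4\pi\nu(v)$. The second expectation tends to $E(\dot\Delta_\psi^Tv\sgn U_{12})$, because $\zeta(\beta,\epsilon)\to0$. The last braces tend to $\nabla H_{\Delta_\psi}(\beta)^Tv_\beta$. The quotient rule and compactness of the unit sphere now give
\begin{equation}\label{dir} \xi(\psi+u)-\xi(\psi)=a^Tu+\nu(u)+o(|u|). \end{equation}

Use Lemma 1 with $\delta_n=n^{-1/4}$. If $\gamma\ne0$, parts (ii) and (iii) give $D_n(\hat\psi)=n^{-1}\sum_i\varphi(W_i)+o_p(n^{-1/2})$. If $\gamma=0$, then $\varphi=0$ and the same equation follows from (i). With $G_n=n^{1/2}(\hat\psi-\psi)$,
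\[ n^{1/2}(\hat\xi-\xi)=a^TG_n+\nu(G_n)+n^{-1/2}\sum_i\varphi(W_i)+o_p(1). \]
Since $E(\ell\mid W)=0$, the variables $\ell$ and $\varphi$ are uncorrelated. The joint central limit theorem and the continuity of $\nu$ prove (b).

\medskip\noindent(c) For fixed $w_1\ne w_2$, the coefficients giving a tie form a hyperplane. By Fubini's theorem, $\Pr(R_1=R_2,W_1\ne W_2)=0$ for almost every $(\beta,\gamma)$. In that case $\nu=0$, and $\hat\xi$ is asymptotically linear with influence function $a^T\ell+\varphi$.

Suppose $\ell$ is the efficient influence function for $\psi$. The tangent space is generated by paths of the following kind. The covariate law is $dQ_s=(1+sJ)dQ$, with $J(W)$ bounded and of mean zero. The conditional law given $W$ has score $S$, where $E(S\mid W)=0$ and $\psi_s=\psi+sE(\ell S)+o(s)$. Expanding the ratio (1), the impact along the path is
\[ \xi(\psi_s)+sE(\varphi_{\psi_s}J)+O(s^2), \]
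where $\varphi_t$ is $\varphi$ computed at $(t,Q)$. By (\ref{inc}), $\varphi_{\psi_s}\to\varphi$ in mean. With (\ref{dir}), the derivative at $s=0$ is
\[ a^TE(\ell S)+E(\varphi J)=E\{(a^T\ell+\varphi)(S+J)\}. \]
So $a^T\ell+\varphi$ is a gradient. It lies in the closed tangent space and is therefore the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). \hfill$\Box$

\sub{Proof of Theorem 2}

\noindent(a) We may assume $r_n\ge n^{-1/2}$. Put $\epsilon_n=(3K_0n^{1/2})^{-1}$. As $\mu$ is fixed, identify $t$ with $(b,g)$, and let $\Omega=\{b\ne0,\ g\ne0\}$. For an open ball $B\subset\Omega$ with rational center and radius, and a positive integer $M$, let $\mathcal D_{B,M}$ be the set of densities on the cube for which
\[ |\xi(t)-\xi(t')|\le2Mr_n\quad\mbox{whenever } n\ge M,\ \ t,t'\in B,\ \ |t-t'|\le\epsilon_n . \]
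This set is closed in the complete metric space of densities with the $L_1$ distance. We show that it has empty interior.

Let $(\beta,\gamma)$ be the center of $B$ and $e$ a unit vector orthogonal to $\beta$. Choose $n_j\uparrow\infty$ with $r_{n_j}\le8^{-j}$. Complete $\beta^TX$, $e^TX$ and $\gamma^TZ$ to a linear coordinate system, measured from the center of the cube. Define a law $Q_1$ by tossing a fair coin $\iota\in\{0,1\}$ and, given $\iota$, drawing these coordinates independently as follows.
\begin{itemize}
\item The coordinate $\beta^TX$ has law $\sum_{j\ge1}2^{-j}\,\mbox{Uniform}[0,l\epsilon_{n_j}]$.
\item The coordinates $e^TX$ and $\gamma^TZ$ are uniform on $[2\iota l,(2\iota+1)l]$.
\item The remaining coordinates are uniform on $[0,l]$.
\end{itemize}
For small $l>0$, $Q_1$ has a density on the cube. Let $Q=(1-w)Q_0+wQ_1$, where $Q_0$ has a bounded density and $0<w<1$. Such mixtures are dense in $L_1$.

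With $t_\epsilon=(\beta+\epsilon e,\gamma)$,
\[ Eh_\psi-Eh_{t_\epsilon}=E[\Delta_\psi\{\sgn(U_{12}+\epsilon e^TX_{12})-\sgn U_{12}\}]+O(\epsilon). \]
The braces vanish unless $|U_{12}|\le K\epsilon$. Under $Q_0$ the index $U$ has a bounded density, so pairs with a member from $Q_0$ contribute $O(\epsilon)$. For pairs from $Q_1$, replace $\Delta_\psi$, at a cost $O(\epsilon)$, by
\[ \Delta^*=\Delta(\mu+U_1+\gamma^TZ_1,\ \mu+U_1+\gamma^TZ_2). \]
If the two coins agree, $Z_1$ and $Z_2$ are exchangeable given $X_1,X_2$, and the contribution is zero by antisymmetry. If $\iota_1=1$ and $\iota_2=0$, then $\Delta^*\ge c$ and $e^TX_{12}\ge l$. The braces are then nonnegative, and equal 2 when $-l\epsilon<U_{12}<0$. The remaining case is symmetric. Therefore
\[ \xi(\psi)-\xi(t_\epsilon)\ge cw^2(Q_1\otimes Q_1)(|U_{12}|<l\epsilon)-K\epsilon . \]
At $\epsilon=\epsilon_{n_j}$ this is at least $cw^24^{-j}-K8^{-j}$, which exceeds $2Mr_{n_j}$ for large $j$. So $Q\notin\mathcal D_{B,M}$, and $\mathcal D_{B,M}$ is nowhere dense. By Baire's theorem, some density lies in none of these countably many sets. Fix it.

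For this density, $\xi(\cdot)$ is continuous on $\Omega$ by dominated convergence. Given $\tilde\xi$, let
\[ \mathcal S_M=\{t\in\Omega: P_t^n(|\tilde\xi-\xi(t)|\le Mr_n)\ge3/4\ \mbox{ for all }n\ge M\}. \]
By (\ref{tv}) and continuity, $\mathcal S_M$ is closed in $\Omega$. Suppose it contains a rational ball $B$. Take $n\ge M$ and $t,t'\in B$ with $|t-t'|\le\epsilon_n$. The events in the definition for $t$ and $t'$ have $P_t^n$ probabilities at least $3/4$ and $3/4-1/3$, so they intersect. Hence $|\xi(t)-\xi(t')|\le2Mr_n$ and the density is in $\mathcal D_{B,M}$, a contradiction. Each $\mathcal S_M$ is therefore nowhere dense, as is $\Omega^c$. These sets cover every point at which $\tilde\xi-\xi=O_p(r_n)$.

\medskip\noindent(b) Fix $M$, and let $\omega_n=\sup\{|\xi(t)-\xi(\psi)|:|t-\psi|\le Mn^{-1/2}\}$. Choose $t_n$ attaining at least half of this supremum. By contiguity, both $\tilde\xi-\xi(t_n)$ and $\tilde\xi-\xi(\psi)$ are $O_p(r_n)$ under $P_\psi$. Thus $\omega_n=O(r_n)$. On $\{|\hat\psi-\psi|\le Mn^{-1/2}\}$, Lemma 1(i) gives
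\[ |\hat\xi-\xi|\le\omega_n+O_p(|\gamma|n^{-1/2}+n^{-1}). \]
The limiting probability of this event tends to one as $M\to\infty$. \hfill$\Box$

\sub{Proof of Theorem 3}

\noindent(a) Take $\delta_n=Mn^{-1/2}$. By (\ref{env}), $h_t\le K\epsilon_nI(|U_{12}|\le K\epsilon_n)$ on $B_n$. Lemma 2 then gives $\sup_{B_n}Eh_t^2=O(\epsilon_n^3)$ and $\sigma_n^2=O(\epsilon_n^3)$. By Lemma 1(ii) and (iii), $\sup_{B_n}|D_n|=o_p(d_n)$. Since $M$ is arbitrary, $D_n(\hat\psi)=o_p(d_n)$. Lemma 3 gives the result.

\medskip\noindent(b) Let $S(\epsilon)=\sum_j\Pr\{j\epsilon\le U<(j+1)\epsilon\}^2$. As $U$ is bounded, the Cauchy--Schwarz inequality gives, for $\epsilon\le1\le M$,
\begin{equation}\label{dbl} c\epsilon\le S(\epsilon)\le\Gamma(\epsilon)\le\Gamma(M\epsilon)\le(2M+3)S(\epsilon). \end{equation}
The histogram of $U$ with bin width $\epsilon$ has squared $L_2$ norm $S(\epsilon)/\epsilon$. If $\liminf_{\epsilon\to0}\Gamma(\epsilon)/\epsilon<\infty$, a sequence of these histograms converges weakly in $L_2$, and its limit is a density of $U$. This gives the classical dichotomy that either $U$ has a square integrable density or $\Gamma(\epsilon)/\epsilon\to\infty$.

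Put $\epsilon=n^{-1/2}$. In the first case $D_n(\hat\psi)=o_p(1/n)$ by (a). In the second, $D_n(\hat\psi)=O_p(1/n)$ by Lemma 1(i). In both cases $D_n(\hat\psi)=o_p\{\epsilon\Gamma(\epsilon)\}$. By (C3), it remains to show, for each fixed $M$, that
\[ \xi(t)\asymp\epsilon\Gamma(\epsilon)\quad\mbox{uniformly over }|t-\psi|\le M\epsilon,\ \ |g|\ge\epsilon/M . \]
The upper bound follows from (\ref{env}) and (\ref{dbl}).

For the lower bound, $Y=g^TZ/|g|$ is bounded and $\var(Y\mid X)\ge c$. Hence there is $l>0$, free of $g$, such that its conditional quantiles satisfy $q_{1-l}(X)-q_l(X)\ge3l$. Otherwise the conditional variance would be at most $9l^2+Kl$. Partition the range of $X$ into sets on which $q_l(X)$ varies by at most $l$ and $(b-\beta)^TX$ varies by at most $l|g|/2$. Since $|b-\beta|/|g|\le M^2$, a bounded number of sets suffices.

Let $\mathcal A$ be the event that $X_1$ and $X_2$ lie in the same set and that $U_1$ and $U_2$ lie in the same bin of width $l|g|/2$. By the Cauchy--Schwarz inequality and (\ref{dbl}), $\Pr(\mathcal A)\ge cS(l|g|/2)\ge c\Gamma(\epsilon)$. On $\mathcal A$ we have $|b^TX_{12}|\le l|g|$. Given $X_1,X_2$ in $\mathcal A$, each of the events $\{Y_{12}\ge2l\}$ and $\{Y_{12}\le-2l\}$ has probability at least $l^2$. Take the one whose sign opposes $b^TX_{12}$, or either one if $b^TX_{12}=0$. On it, $h_t\ge|\Delta_t|\ge c|g|$. Therefore $\xi(t)\ge c\epsilon\Gamma(\epsilon)$. The last claim follows from the dichotomy. \hfill$\Box$

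\sub{Proof of Theorem 4}

\noindent(a) It suffices to prove the bound along a further subsequence of any given subsequence. If $\gamma_n=0$, then $\hat L(\psi_n)=0=\xi$ and $\Pr(\psi_n\in\mathcal E)\to1-\alpha/2$. Assume from now on that $\gamma_n\ne0$.

Let $a_n$ be $\hat a(\psi_n)$ with $\xi(\cdot)$ in place of $\hat\xi(\cdot)$, and put
\[ s_n^2=a_n^T\Sigma_na_n+\sigma_n^2+|\gamma_n|^2n^{-1/2}\log n . \]
Both $a_n$ and $\hat a(\psi_n)$ vanish if $|\gamma_n|\le n^{-1/4}$. Otherwise Lemma 1(i) with $\delta_n=n^{-1/4}$ gives $\hat a(\psi_n)-a_n=O_p(|\gamma_n|n^{-1/4})=o_p(s_n)$. Also $|a_n|\le Ks_n$. With Lemma 1(iii), it follows that $\hat s(\psi_n)/s_n\to1$ in probability and
\[ \frac{n^{1/2}\{\hat L(\psi_n)-\xi\}}{\hat s(\psi_n)}=n^{-1/2}\sum_i\frac{\varphi_n(W_i)+a_n^T\ell_n(O_i)}{s_n}+o_p(1). \]
The summands have mean zero and variance at most one. They satisfy Lindeberg's condition, because $\|\varphi_n\|_\infty/s_n=o(n^{1/2})$ and the $|\ell_n|^2$ are uniformly integrable. Along a subsequence, this pivot converges to $N(0,v)$ with $v\le1$.

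We next show that, along a subsequence, $\hat\eta(\psi_n)$ converges in probability to a constant $\eta^*\in[0,\alpha/2]$. This is clear if $|\gamma_n|\le n^{-1/4}$. Otherwise put $\zeta_n=\zeta(\beta_n,n^{-1/4})$, so that $\hat\zeta(\beta_n,n^{-1/4})-\zeta_n=O_p(n^{-1/2})$. There are two cases.
\begin{itemize}
\item If $\zeta_n\log n\ge1$ along the subsequence, then $\hat\eta(\psi_n)=\alpha/2$ with probability tending to one.
\item If $\zeta_n\log n<1$, then Lemma 1(ii) applies with $\delta_n=n^{-1/2}\log n$. Together with the bound on $\hat a(\psi_n)-a_n$, it shows that $\hat\omega_j(\psi_n)$ differs from its version with $\xi(\cdot)$ and $a_n$ by $o_p(1)$, uniformly in $j\le\log n$. So $\hat\eta(\psi_n)$ is within $o_p(1)$ of a deterministic sequence in $[0,\alpha/2]$.
\end{itemize}

Consequently $\Pr(\psi_n\notin\mathcal E)\to\eta^*$. The pivot exceeds $z_{\{\alpha-\hat\eta(\psi_n)\}/2}$ in modulus with limiting probability at most $\alpha-\eta^*$. Outside these two events, $\xi\in\mathcal I_n$. The uniform statement follows because every sequence from the stated class is admissible (Section S3).

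\medskip\noindent{\it A bound for the remaining parts.} The upper $\eta$ quantile of $\chi^2_{p+q+1}$ is at most $K\log(1/\eta)$ for $\eta\le1/2$. So, with probability tending to one, every $t\in\mathcal E$ satisfies
\begin{equation}\label{rad} n|\hat\psi-t|^2\le K_1\log\{1/\hat\eta(t)\},\qquad |t-\psi_n|\le n^{-1/2}\log n . \end{equation}
The second inequality uses $\hat\eta(t)\ge\min(\alpha/2,1/\log n)$. Choose $0<\eta_0<\alpha/2$ with $K_1\log(1/\eta)\le\eta^{-2}$ for all $\eta\le\eta_0$. If $t\in\mathcal E$ and $\hat\eta(t)\le\eta_0$, the minimizing $j$ in the definition of $\hat\eta(t)$ satisfies $j\ge1/\hat\eta(t)\ge n^{1/2}|\hat\psi-t|$. Taking $u=\hat\psi-t$ in $\hat\omega_j(t)$ gives
\begin{equation}\label{lin} |\hat L(t)-\hat\xi|\le\hat\eta(t)\,|g|\,n^{-1/2}. \end{equation}

\medskip\noindent(b) The following statements hold in probability, uniformly over $|t-\psi|\le n^{-1/2}\log n$. First, $\hat a(t)\to a$, by (\ref{dir}) with $\nu=0$ and Lemma 1(i). Second, by stability,
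\[ \hat\zeta(b,n^{-1/4})\le\hat\zeta(\beta,2n^{-1/4})=O_p(n^{-1/4}). \]
Third, by (\ref{inc}),
\[ |\hat\sigma^2(t)-\hat\sigma^2(\psi)|\le K\{|t-\psi|+\hat\zeta(\beta,n^{-1/4})\}\to0 . \]
With Lemma 1(iii), it follows that $\hat s^2(t)\to V$ uniformly.

For fixed $M$ and $j$, (\ref{dir}) and Lemma 1(ii) give $\hat\omega_j(t)\to0$ uniformly over $|t-\psi|\le Mn^{-1/2}$. Thus $\hat\eta(t)\to0$ uniformly on this ball. For any fixed $\eta>0$, (\ref{rad}) confines the points of $\mathcal E$ with $\hat\eta(t)>\eta$ to a distance $O_p(n^{-1/2})$ from $\psi$. With probability tending to one there are therefore no such points, so $\sup_{\mathcal E}\hat\eta\to0$. Now (\ref{lin}) gives $\sup_{\mathcal E}|\hat L(t)-\hat\xi|=o_p(n^{-1/2})$, which proves (b).

\medskip\noindent(c) For $n^{-1/2}\le\delta_n\to0$, Lemmas 1(i) and 3 give
\begin{equation}\label{loc} \sup_{B_n}|\hat\xi(t)-\xi(\psi_n)|=O_p\{(|\gamma_n|+\delta_n)\delta_n\}. \end{equation}
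The bounds below are uniform over $t\in\mathcal E$. If $|g|\le n^{-1/4}$, then $\hat a(t)=0$, and $|t-\psi_n|=O_p(n^{-1/2})$ by (\ref{rad}). If $|g|>n^{-1/4}$, then (\ref{rad}) gives $n^{-1/4}<|g|\le2|\gamma_n|$ for large $n$, and (\ref{loc}) with $\delta_n=2n^{-1/4}$ gives $\hat a(t)=O_p(|\gamma_n|)$. Since $\hat\sigma(t)\le K|g|$, in both cases $|g|$, $|\hat a(t)|$ and $\hat s(t)$ are $O_p(n^{1/2}d_n)$.

If $\hat\eta(t)\le\eta_0$, then (\ref{lin}) gives $\hat L(t)-\hat\xi=O_p(d_n)$. If $\hat\eta(t)>\eta_0$, then $|t-\psi_n|=O_p(n^{-1/2})$, and the same bound follows from (\ref{loc}) with $\delta_n=Mn^{-1/2}$. The normal quantile in (2) is at most $z_{\alpha/4}$, so the length is $O_p(d_n)$.

The lower bound is a two-point argument, as in Low (1997). Write $\gamma_n=|\gamma_n|v_n$ with $|v_n|=1$. Put $\delta_n=(1/2-\alpha)/(K_0n^{1/2})$ and $t_n=\psi_n+\delta_n(0,v_n,0)$. By Lemma 3, for large $n$,
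\[ \xi(t_n)-\xi(\psi_n)=(2|\gamma_n|\delta_n+\delta_n^2)\,v_n^TAv_n+o(d_n)\ge cd_n . \]
By (\ref{tv}), an interval with the stated coverage contains both values with $P_{\psi_n}^n$ probability at least $1-2\alpha-(1/2-\alpha)+o(1)$. \hfill$\Box$

\section{Admissibility Under Proportional Hazards}

Let $\tilde W=(X,Z)$ and $\vartheta=(\beta,\gamma)$. Let $\hat\vartheta$ maximize the partial likelihood, let $e^{\hat\mu}$ be the Breslow estimate at $\tau$, and let $\hat\Sigma$ be the usual plug-in covariance estimate. We check that the argument of Andersen and Gill (1982) applies along any sequence from the class in Theorem 4(a), suppressing the index $n$.

The estimates are invariant under the time change $y\mapsto e^{m(y)-\mu}$. We may therefore take $\tau=1$ and a constant baseline hazard $e^\mu$. Let $Y_i(y)$ be the at-risk indicator and $\mathcal M_i$ the counting process martingale. For $j=0,1,2$, put
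\[ S^{(j)}(\vartheta',y)=n^{-1}\sum_iY_i(y)\tilde W_i^{\otimes j}e^{\vartheta'^T\tilde W_i},\qquad s^{(j)}=ES^{(j)} . \]
The summands form bounded classes with polynomial covering numbers. By the version of (\ref{max}) for independent terms, $S^{(j)}-s^{(j)}=O_p(n^{-1/2})$ uniformly in $y\le1$ and bounded $\vartheta'$.

Evaluate the $s^{(j)}$ at the true $\vartheta$, and put $\bar w=s^{(1)}/s^{(0)}$. In the stated class, $E\{Y(y)\mid W\}\ge c$. Hence $s^{(0)}\ge c$, and the information matrix $\mathcal J=e^\mu\int_0^1(s^{(2)}-s^{(0)}\bar w\bar w^T)dy$ satisfies
\[ v^T\mathcal Jv=e^\mu\int_0^1\min_xE\{Y(y)e^{\vartheta^T\tilde W}(v^T\tilde W-x)^2\}\,dy\ge c\var(v^T\tilde W)\ge c|v|^2 . \]

By the martingale isometry, the score at $\vartheta$ is $\sum_i\int(\tilde W_i-\bar w)d\mathcal M_i+o_p(n^{1/2})$. The observed information divided by $n$ is uniformly Lipschitz in $\vartheta'$ and equals $\mathcal J+o_p(1)$ at $\vartheta$. Concavity of the log partial likelihood then gives the linear expansion of $\hat\vartheta$. A Taylor expansion of the Breslow estimate, with Lenglart's inequality to replace $S^{(0)}$ by $s^{(0)}$ in its martingale part, gives that of $\hat\mu$. The influence functions are
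\[ \ell_\vartheta=\mathcal J^{-1}\int_0^1(\tilde W-\bar w)\,d\mathcal M,\qquad \ell_\mu=e^{-\mu}\int_0^1\frac{d\mathcal M}{s^{(0)}}-\Big(\int_0^1\bar w\,dy\Big)^T\ell_\vartheta . \]

They are uniformly bounded and have mean zero given $W$. The two martingale integrals are uncorrelated, with variances $\mathcal J$ and $e^\mu\int_0^1dy/s^{(0)}$, both bounded above and below. The vector $\ell$ is a triangular transformation of them with a uniformly bounded inverse, so the eigenvalues of $\Sigma$ are bounded away from zero. The uniform convergence of the $S^{(j)}$ and the consistency of $\hat\psi$ give $\hat\Sigma-\Sigma=o_p(1)$. The sequence is admissible. \hfill$\Box$

\end{document}
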